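# The cost of an unknown scale: minimax variances for location under asymmetric contamination of finite-variance distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations are drawn from $(1-\varepsilon)F_0+\varepsilon G$, where $G$ is arbitrary and $F_0$ is an unknown absolutely continuous distribution with finite variance. An estimator of location is judged by the largest ratio of its asymptotic variance to the variance of $F_0$. This ratio is minimized over all regular estimators with finite maximal bias. As $\varepsilon\to0$, the minimax value is $1+(2+o(1))\varepsilon\log(1/\varepsilon)$ if the variance of $F_0$ is known and $1+(4+o(1))\varepsilon\log(1/\varepsilon)$ if it is not. An M-estimator attains the first expansion. An explicit L-estimator attains the second, and is within a factor $16/9$ of minimax for every $\varepsilon<1/2$. If $F_0$ is symmetric, another L-estimator attains the constant 2 without knowledge of the scale. In $\mathbb R^d$, with the ratio maximized over directions, the minimax value is finite exactly when $\varepsilon<1/(d+1)$, and it tends to 1 exactly when $d\varepsilon\to0$. For fixed $d$ its excess over 1 is determined up to a power of $\log(1/\varepsilon)$.

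*Key words and phrases:* Robust estimation, minimax asymptotic variance, L-estimators, unknown scale, affine equivariance, asymmetric contamination.

## 1. Introduction and summary

This paper asks how small the maximal asymptotic variance of a location estimator can be under asymmetric contamination, and how much of it is due to ignorance of the scale. The question comes from Collins (2000), who compared six estimators at the contaminated normal distribution. In his tables an M-estimator does best when the scale is known. When it is unknown, a trimmed mean improves on three scale-invariant M-estimators over a wide range of $\varepsilon$. Such comparisons leave open whether some other scale-invariant estimator could recover the loss.

We answer this question, to first order in the excess variance, in the model where the uncontaminated distribution $F_0$ is only assumed to have a density and a finite variance. The competitors are all regular estimators with finite maximal bias. The sample size tends to infinity with $\varepsilon$ fixed, and expansions in $\varepsilon$ refer to the resulting asymptotic variances. Throughout, $\ell=\log(1/\varepsilon)$.

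Section 2 defines the criteria. Section 3 treats known scale (Theorem 1), and Section 4 treats unknown scale (Theorems 2 and 3). Section 5 constructs an affine equivariant analogue of the L-estimator of Section 4 and bounds the minimax value in $\mathbb R^d$ (Theorems 4 and 5). Section 6 gives conclusions, and proofs are in the Appendix. With variances measured in units of the variance of $F_0$, the main findings are:

1. With known scale the minimax variance is $1+2\varepsilon\ell+O(\varepsilon\log\ell)$, and an M-estimator attains this expansion.
2. With unknown scale it is $1+4\varepsilon\ell+O(\varepsilon\log\ell)$. The L-estimator with weight function proportional to $(1-\varepsilon/\min(u,1-u))_+$ attains this expansion. The excess variance of every ordinary trimmed mean is at least $(4-o(1))\sqrt\varepsilon$.
3. The factor of two disappears if $F_0$ is symmetric, even though the contamination is not.
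4. For fixed $d$ and unknown covariance, the minimax excess lies between $(2d+2-o(1))\varepsilon\ell$ and $O(\varepsilon\ell^{d+1})$.

*Remark 1.* The minimax variance theory of Huber (1964) and Jaeckel (1971) concerns symmetric distributions. For asymmetric contamination of a specified $F_0$, Collins (1986) found the maximal variance of trimmed means, and Fraiman *et al.* (2001) optimized over M-estimators at the normal model. The closest distribution-free work is Bickel and Lehmann (1975). They found that, of the three classical types, only L-estimators combine robustness with a high guaranteed efficiency relative to the mean. Their yardstick is the variance of the sampled distribution, which contamination can make infinite. Ours is the variance of its uncontaminated part.

*Remark 2.* In the finite-variance model, trimmed means have optimal error bounds up to constant factors (Lugosi and Mendelson (2021), Oliveira *et al.* (2025)). Without contamination, the optimal leading constant in deviation bounds is the same for known variance (Catoni (2012)) and unknown variance (Lee and Valiant (2022)). Those results concern total error. Here, as in Collins (2000), bias and variance are separate criteria. The variance is what matters when, for example, two shifted samples with a common error distribution are compared, since the bias then cancels.

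## 2. The model and the criteria

Let $\mathcal C_d$ be the class of absolutely continuous distributions $F_0$ on $\mathbb R^d$ with finite covariance matrix. Write $\mu_0$ for the mean and $\Sigma_0$ for the covariance ($\sigma_0^2$ if $d=1$), and put
$$\mathcal P_{F_0,\varepsilon}=\{(1-\varepsilon)F_0+\varepsilon G: G\text{ arbitrary}\}.$$
For $\mathcal C\subset\mathcal C_d$, the model is the union of the neighborhoods $\mathcal P_{F_0,\varepsilon}$ over $F_0\in\mathcal C$. The value of $\varepsilon$ is known. An estimator sequence $T_n$, with limiting functional $T$, is called *regular* if it satisfies the following assumption.

**ASSUMPTION 1.** For each $F$ in the model, $\sqrt n\,(T_n-T(F))$ converges in law to $N(0,V(T,F))$. If $F$ is absolutely continuous, and is normal or has bounded support, let $dF^\lambda\propto e^{-\lambda^\top x}dF$. Then $\sqrt n\,(T_n-T(F^{\lambda_n}))$ has the same limit under $F^{\lambda_n}$, whenever $\lambda_n=O(n^{-1/2})$ and the $F^{\lambda_n}$ lie in the model.

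This is a weak form of the usual condition excluding superefficiency. Let $F_n$ be the empirical distribution. The assumption holds for $T_n=T(F_n)$ if $T$ is Fréchet differentiable in the supremum norm with a bounded influence function, because $F_n-F^{\lambda_n}$ and $F^{\lambda_n}-F$ are both of order $n^{-1/2}$.

The maximal bias and the maximal variance ratio are
$$B(T)=\sup\frac{|a^\top(T(F)-\mu_0)|}{(a^\top\Sigma_0a)^{1/2}},\qquad R(T)=\sup\frac{a^\top V(T,F)a}{a^\top\Sigma_0a},\tag{2.1}$$
where the suprema are over $F_0\in\mathcal C$, $F\in\mathcal P_{F_0,\varepsilon}$ and $a\ne0$. The *minimax variance* is
$$\inf\{R(T):T\text{ regular},\ B(T)<\infty\},\tag{2.2}$$
with $\inf\emptyset=\infty$. Competitors need not be equivariant. We denote (2.2) by

- $v_d(\varepsilon)$ when $\mathcal C=\mathcal C_d$;
- $v_{\rm kn}(\varepsilon)$ when $\mathcal C=\{F_0\in\mathcal C_1:\sigma_0=1\}$;
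- $v_{\rm sym}(\varepsilon)$ when $\mathcal C$ consists of the $F_0\in\mathcal C_1$ symmetric about $\mu_0$.

Two functions of $\delta\in(0,1)$ will be needed:
$$h(\delta)=\int_\delta^1\Big(1-\frac\delta s\Big)ds=1-\delta-\delta\log\frac1\delta,\qquad g(\delta)=\int_\delta^1\Big(1-\frac\delta s\Big)^{1/2}ds.\tag{2.3}$$

## 3. The minimax variance when the scale is known

Let $\psi$ solve
$$\psi'(y)=1-\varepsilon-\psi(y)\{y-\psi(y)\},\qquad\psi(0)=0,\tag{3.1}$$
up to the first positive zero $y_0$ of $\psi'$. Continue $\psi$ as a constant beyond $y_0$ and as an odd function for $y<0$. Let $T_M(F)$ be the solution $t$ of $\int\psi(x-t)\,dF(x)=0$.

**THEOREM 1.** *Let $d=1$ and $\sigma_0=1$. For all sufficiently small $\varepsilon$, the estimator $T_M$ is well defined and regular, $B(T_M)<\infty$, and $R(T_M)\le1+2\varepsilon\ell+O(\varepsilon)$. Moreover,*
$$v_{\rm kn}(\varepsilon)=1+2\varepsilon\ell+O(\varepsilon\log\ell)\qquad(\varepsilon\to0).$$

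The idea of obtaining a minimax score function from a Riccati equation is due to Huber (1964). Equation (3.1) is chosen so that no symmetry of $F_0$ or $G$ is needed.

## 4. The minimax variance when the scale is unknown

For a weight function $m\ge0$ on $(0,1)$, consider the L-functional $\int mF^{-1}/\int m$. Suppose that $m$ is Lipschitz and vanishes near 0 and 1. The functional is then Fréchet differentiable in the supremum norm at every $F$ (Boos (1979)). Its influence function is the centered version of the bounded function $\int_0^xm(F(y))dy/\int m$. The estimator is therefore regular, and
$$V(T,F)=\frac2{(\int m)^2}\iint_{x<y}m(F(x))\,m(F(y))\,F(x)\{1-F(y)\}\,dx\,dy.\tag{4.1}$$
Let $T_L$ be the L-estimator with
$$m(u)=\Big(1-\frac{\varepsilon}{\min(u,1-u)}\Big)_+,\qquad\int_0^1m=h(2\varepsilon).\tag{4.2}$$

**THEOREM 2.** *Let $F_0$ range over $\mathcal C_1$.*

(i) *For $0<\varepsilon<1/2$, we have $B(T_L)\le\sqrt{3\varepsilon}/h(2\varepsilon)$ and*
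$$\frac{(1-\varepsilon)^2}{g(2\varepsilon)^2}\le v_1(\varepsilon)\le R(T_L)\le\frac{(1-\varepsilon)^2(1-2\varepsilon)}{h(2\varepsilon)^2}.\tag{4.3}$$
*The ratio of the last term to the first is at most $16/9$.*

(ii) *As $\varepsilon\to0$, both $v_1(\varepsilon)$ and $R(T_L)$ equal*
$$1+4\varepsilon\ell+O(\varepsilon\log\ell).$$

The lower bound in (ii) uses only truncated exponential distributions. It therefore persists if $F_0$ is required to be log-concave.

The gradual decline of the weights (4.2) is essential. For the $\alpha$-trimmed mean, apply (4.1) to a Bernoulli($p$) distribution smoothed by a small normal error, where $\max(\alpha,\varepsilon)<p<1/2$. Regard mass $\varepsilon$ of the upper component as contamination. As the smoothing vanishes,
$$V\to\frac{p(1-p)}{(1-2\alpha)^2},\qquad\sigma_0^2\to\frac{(p-\varepsilon)(1-p)}{(1-\varepsilon)^2}.$$
Letting $p$ decrease shows that $R=\infty$ if $\alpha\le\varepsilon$, and that otherwise
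$$R\ge\frac{(1-\varepsilon)^2}{(1-\varepsilon/\alpha)(1-2\alpha)^2}\ge(1-\varepsilon)^2(1+2\sqrt\varepsilon)^2.\tag{4.4}$$

Table 1. Bounds on $R$ from (4.3), and from the middle term of (4.4) minimized over $\alpha$.

| $\varepsilon$ | minimax value, at least | $T_L$, at most | best trimmed mean, at least |
|---|---|---|---|
| 0.01 | 1.11 | 1.19 | 1.51 |
| 0.05 | 1.53 | 1.82 | 2.67 |
| 0.10 | 2.20 | 2.84 | 4.44 |
| 0.20 | 4.88 | 7.05 | 11.56 |

If $F_0$ is symmetric, about half as much downweighting suffices. Put
$$f(u)=\big(\min\{u-\varepsilon/2,\ 2(u-\varepsilon)\}\big)_+,$$
and let $\tilde T_L$ be the L-estimator with weights $\tilde m(u)=\tilde m(1-u)=f(u)/u$ for $u\le1/2$.

**THEOREM 3.** *Let $F_0$ range over the symmetric members of $\mathcal C_1$, with $G$ arbitrary. For $\varepsilon<1/3$ we have $B(\tilde T_L)<\infty$. As $\varepsilon\to0$, both $v_{\rm sym}(\varepsilon)$ and $R(\tilde T_L)$ equal $1+2\varepsilon\ell+O(\varepsilon\log\ell)$.*

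## 5. Affine equivariant estimators in higher dimensions

The weights (4.2) are obtained by averaging the indicators of $[\alpha,1-\alpha]$ against the measure $\varepsilon\alpha^{-2}d\alpha$ on $\alpha>\varepsilon$. We apply the same averaging to a multivariate form of trimming.

Fix $k\ge1$. Let $p(x)\in\mathbb R^N$, with $N=\binom{k+d}d$, list the monomials of degree at most $k$ in $x\in\mathbb R^d$. For $0<\alpha<1/N$, let $S_\alpha$ be the positive definite solution of
$$\int\frac{pp^\top}{1+p^\top S^{-1}p}\,dF=\alpha S,\tag{5.1}$$
and put $w_\alpha=1/(1+p^\top S_\alpha^{-1}p)$.

Equation (5.1) is a scatter equation of Student $t$ type. It has at most one positive definite solution. It has one if and only if
$$P_F\{p(X)\notin E\}>\alpha(N-\dim E)\quad\text{for every proper linear subspace }E\subset\mathbb R^N.\tag{5.2}$$
See Kent and Tyler (1991) and, for general $F$, Theorem 3 in the long version of Dudley *et al.* (2009).

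If $\varepsilon<1/N$, then (5.2) holds throughout our model. For $E=\{0\}$ the probability is 1. For any other $E$ it is at least $1-\varepsilon>(N-1)/N$, because a nonzero polynomial vanishes only on a Lebesgue null set.

For $\varepsilon<\beta<\gamma<1/N$, define
$$T_A(F)=\frac{\int xW\,dF}{\int W\,dF},\qquad W(x)=\int_\beta^\gamma w_\alpha(x)\,\frac{\beta\,d\alpha}{\alpha^2}.\tag{5.3}$$
The estimator is $T_A(F_n)$, or the sample mean when this is undefined. It is affine equivariant, since nonsingular affine maps of $x$ act linearly on $p(x)$.

Multiplying (5.1) by $S^{-1}$ and taking traces gives $\int w_\alpha dF=1-N\alpha$. The denominator in (5.3) is therefore the constant
$$H=\int_\beta^\gamma(1-N\alpha)\frac{\beta\,d\alpha}{\alpha^2},\qquad\text{and }H\to h(N\beta)\text{ as }\gamma\uparrow1/N.\tag{5.4}$$

For $k=1$, $T_A$ is an average of Student $t$ location estimators over their degrees of freedom. A larger $k$ makes the trimming sharper. The use of inverse polynomial moment matrices to measure outlyingness is known from Lasserre and Pauwels (2019).

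**THEOREM 4.** *Let $F_0$ range over $\mathcal C_d$, and let $\varepsilon<\beta<\gamma<1/N$. Then $T_A$ is regular, and*
$$B(T_A)\le\frac1H\Big(2\sqrt{N\beta}+\frac{\varepsilon}{2\sqrt{\beta-\varepsilon}}\Big),\qquad R(T_A)\le\frac{\beta}{(\beta-\varepsilon)H^2}.$$
*If also $k\ge\ell$ and $\beta\ge5\varepsilon$, then $R(T_A)\le H^{-2}$.*

**THEOREM 5.** *Let $d\ge1$ and $\delta=(d+1)\varepsilon$.*

(i) *The value $v_d(\varepsilon)$ is finite if and only if $\delta<1$, and then*
$$1+\delta\le\frac{(1-\varepsilon)^2}{g(\delta)^2}\le v_d(\varepsilon)\le\frac1{(1-\sqrt\delta)\,h(\sqrt\delta)^2}.$$
*Thus, along any sequence of pairs $(d,\varepsilon)$, $v_d(\varepsilon)\to1$ if and only if $d\varepsilon\to0$.*

(ii) *For fixed $d$, as $\varepsilon\to0$,*
$$2(d+1)\varepsilon\ell-O(\varepsilon\log\ell)\le v_d(\varepsilon)-1\le O(\varepsilon\ell^{d+1}).$$

The obstruction at $\varepsilon=1/(d+1)$ comes from the bias. It was found, in a closely related formulation, by Chen and Cherapanamjeri (2023), who also used distributions on the vertices of a simplex. They identified $\sqrt{d\varepsilon}$ as the optimal order of the contamination error. For small $d\varepsilon$, Theorem 4 attains that order with $k=1$, $\beta=2\varepsilon$ and $\gamma=1/(2N)$. The new content of Theorems 4 and 5 is the control of the variance.

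## 6. Conclusions

The following conclusions hold for regular estimators with finite maximal bias, in the model of Section 2.

1. With known scale and small $\varepsilon$, the M-estimator $T_M$ has a smaller maximal variance than every scale-equivariant estimator. Indeed, for a scale-equivariant estimator the criteria (2.1) are unchanged by the restriction $\sigma_0=1$, so Theorem 2 applies to it.

2. With unknown scale, the L-estimator $T_L$ has the least possible excess variance to first order. No preliminary or simultaneous estimator of scale can reduce the constant 4. Thus both rankings found numerically by Collins (2000) have distribution-free counterparts that hold against all competitors.

3. The doubling of the excess variance requires both an unknown scale and a possibly skewed $F_0$.

4. For fixed $d$ and unknown covariance, the excess is asymptotically at least $d+1$ times the univariate known-scale excess.

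We have not found the exact value of $v_1(\varepsilon)$ for fixed $\varepsilon$. For $d\ge2$, a factor of order $\ell^d$ separates the two bounds in Theorem 5(ii).

## Appendix

The lower bounds come from integrating the classical information inequality along an exponential family.

**LEMMA 1.** *Let $T$ be regular, and let $y(x)=a^\top x+a_0$ with $a\neq0$. Let $F$ be absolutely continuous, and normal or of bounded support. Suppose that $dF^\lambda\propto e^{-\lambda y}dF$ lies in the model for $0\le\lambda\le\Lambda$, and let $\sigma^2(\lambda)$ be the variance of $y$ under $F^\lambda$. If $a^\top V(T,F^\lambda)a\le s^2(\lambda)$ with $s$ positive and continuous, then*
$$|y(T(F^\Lambda))-y(T(F))|\le\int_0^\Lambda s(\lambda)\sigma(\lambda)\,d\lambda.$$

PROOF. Put $\tau(\lambda)=y(T(F^\lambda))$ and fix $\lambda$. Suppose that $\eta_j\to0$ and
$$|\tau(\lambda+\eta_j)-\tau(\lambda)|/|\eta_j|\to D\in(0,\infty].$$
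Passing to a subsequence, assume that $\eta_j$ and the differences have constant signs. Take the sample sizes $n=\lfloor\eta_j^{-2}\rfloor$.

Add independent normal noise to $y(T_n)$ so that its asymptotic variance is exactly $s^2(\lambda)$. Compare the result with $\tau(\lambda)$ to obtain a one-sided test of $F^\lambda$ against $F^{\lambda+\eta_j}$. By Assumption 1, its level tends to $1/2$ and its power tends to $\Phi(D/s(\lambda))$.

By the Neyman–Pearson lemma the best test is based on $\sum y(X_i)$, and its limiting power at this level is $\Phi(\sigma(\lambda))$. Hence $D\le s(\lambda)\sigma(\lambda)$. All Dini derivatives of $\tau$ are thus bounded in absolute value by the continuous function $s\sigma$, and the lemma follows. □

**LEMMA 2.** *Let $\delta=(d+1)\varepsilon$.*

(a) *For fixed $d$, $v_d(\varepsilon)\ge1+2(d+1)\varepsilon\ell-O(\varepsilon\log\ell)$ as $\varepsilon\to0$.*

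(b) *If $\delta<1$, then $v_d(\varepsilon)\ge(1-\varepsilon)^2/g(\delta)^2$. If $\delta\ge1$, then $v_d(\varepsilon)=\infty$.*

PROOF. Let $T$ be regular, with $B(T)<\infty$ and $R(T)<\kappa^2$. Fix a simplex in $\mathbb R^d$. Its $d+1$ barycentric coordinates are affine functions with sum 1. So for any $F$ one of them, say $y$, satisfies
$$y(T(F))\ge1/(d+1).\tag{A.1}$$
We apply Lemma 1 with this $y$ and two choices of $F$.

(a) Let $F$ be uniform on the simplex. Under $F^\lambda$, the variable $y$ has density proportional to $(1-y)^{d-1}e^{-\lambda y}$ on $[0,1]$. Let $\mu(\lambda)$ be its mean and $q(\lambda)$ its upper $\varepsilon$-quantile. This distribution is stochastically smaller than the exponential distribution with rate $\lambda$. Hence $\mu(\lambda)\le1/\lambda$, and $\sigma(\lambda)\to0$ as $\lambda\to\infty$. Since $\mu'=-\sigma^2$,
$$\int_0^\infty\sigma^2\,d\lambda=\mu(0)=\frac1{d+1}.$$
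Also $F^\lambda\in\mathcal P_{F^\lambda,\varepsilon}$, so $B(T)<\infty$ implies $y(T(F^\lambda))\to0$.

Now take for $F_0$ the conditional distribution of $F^\lambda$ given $y\le q(\lambda)$, so that $F^\lambda\in\mathcal P_{F_0,\varepsilon}$. Let $\sigma_0^2(\lambda)$ be the variance of $y$ under $F_0$. Splitting $E(y-\mu)^2$ at $q$ gives $\sigma^2\ge(1-\varepsilon)\sigma_0^2+\varepsilon(q-\mu)_+^2$. Therefore
$$\sqrt{1-\varepsilon}\,\sigma_0\sigma\le\tfrac12\{\sigma^2+(1-\varepsilon)\sigma_0^2\}\le\sigma^2-\tfrac\varepsilon2(q-\mu)_+^2.$$
Put $J=\int_0^\infty(q-\mu)_+^2d\lambda$. Lemma 1 with $s=\kappa\sigma_0$ and $\Lambda\to\infty$, together with (A.1), gives $\sqrt{1-\varepsilon}\le\kappa(1-\delta J/2)$. Hence
$$\kappa^2\ge(1-\varepsilon)(1+\delta J).\tag{A.2}$$

To bound $J$, put $\rho=\ell-1-(d-1)\log(\ell+1)$, which exceeds 1 for small $\varepsilon$. For $\lambda\ge3$ put $z=\min(1-2/\lambda,\rho/\lambda)$. Then
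$$1-z-\frac1\lambda=\max\Big(\frac1\lambda,\ 1-\frac{\rho+1}\lambda\Big)\ge\frac1{\rho+2}\ge\frac1{\ell+1}.$$
The integral of $(1-y)^{d-1}e^{-\lambda y}$ over $[0,1]$ is at most $1/\lambda$. So the interval $[z,z+1/\lambda]$ has probability at least $(\ell+1)^{1-d}e^{-\rho-1}=\varepsilon$. Thus $q\ge z$, and
$$J\ge\int_3^{\rho+2}\Big(1-\frac3\lambda\Big)^2d\lambda+\int_{\rho+2}^\infty\frac{(\rho-1)^2}{\lambda^2}\,d\lambda\ge2\rho-5-6\log(\rho+2).$$
The right side is $2\ell-O(\log\ell)$, so (A.2) proves (a).

(b) Let $F$ be the distribution of $Z+\eta U$. Here $Z$ is uniform on the vertices, $U$ is independent of $Z$ and uniform on the unit ball, and $\eta>0$. Under $F^\lambda$ the variables $Z$ and $U$ remain independent. The vertex with $y=1$ has probability $\pi=\pi(\lambda)$, where $\pi(0)=1/(d+1)$ and $\pi'=-\pi(1-\pi)$.

When $\pi\le\varepsilon$, the whole component at that vertex can be treated as contamination. Then $B(T)<\infty$ forces $y(T(F^\lambda))=O(\eta)$. If $\delta\ge1$, this applies at $\lambda=0$ and contradicts (A.1) for small $\eta$.

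If $\delta<1$, define $\Lambda$ by $\pi(\Lambda)=\varepsilon$. For $\lambda\le\Lambda$, obtain $F_0$ by deleting mass $\varepsilon$ from that component and renormalizing. As $\eta\to0$, uniformly on $[0,\Lambda]$,
$$\sigma^2\to\pi(1-\pi),\qquad\sigma_0^2\to(\pi-\varepsilon)(1-\pi)/(1-\varepsilon)^2.$$
In the limit, Lemma 1 and (A.1) give
$$\frac1{d+1}\le\frac\kappa{1-\varepsilon}\int_\varepsilon^{1/(d+1)}\Big(1-\frac\varepsilon\pi\Big)^{1/2}d\pi=\frac{\kappa\,g(\delta)}{(1-\varepsilon)(d+1)}.\qquad\square$$

**PROOF OF THEOREM 1.** *Lower bound.* Let $z=\Phi^{-1}(1-\varepsilon/2)$ and $\omega^{-2}=1-2z\phi(z)/(1-\varepsilon)$, where $\phi=\Phi'$. The distribution $N(\theta,\omega^2)$, conditioned on its central interval of probability $1-\varepsilon$, is symmetric with mean $\theta$ and variance 1. So $F^\lambda=N(-\lambda\omega^2,\omega^2)$ lies in the model for all $\lambda$.

If $T$ is regular and $R(T)<\kappa^2$, Lemma 1 gives $\Lambda\omega^2-2B(T)\le\kappa\omega\Lambda$ for all $\Lambda$. Hence $\kappa\ge\omega$ when $B(T)<\infty$. Since $\phi(z)\ge z\varepsilon/2$,
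$$\min\{v_{\rm kn}(\varepsilon),v_{\rm sym}(\varepsilon)\}\ge\omega^2\ge1+\varepsilon z^2=1+2\varepsilon\ell-O(\varepsilon\log\ell).\tag{A.3}$$

*The score function.* Let $\varepsilon$ be small and put $r(y)=y-\psi(y)$. On $[0,y_0)$ we have $r'=\varepsilon+\psi r$. Thus $r$ is nonnegative and increasing there, $0<\psi'\le1$, and $\psi r\le1$. In particular $r'\ge(\varepsilon+\psi r)\psi'$. Multiplying by $e^{-\psi^2/2}$ and integrating gives
$$1\ge\psi r\ge\varepsilon\,\psi\,e^{\psi^2/2}\int_0^\psi e^{-s^2/2}ds.$$
Hence $\psi^2\le\max(4,2\ell)=2\ell$. It follows that $y_0<\infty$, since otherwise $\psi r\to\infty$.

Put $c=\psi(y_0)$. The extended $\psi$ is monotone and continuously differentiable, $c^2\le2\ell$, and for all real $y$,
$$\psi'(y)\ge1-\varepsilon-y\psi(y)+\psi^2(y),\qquad|r(y)|\le\frac1c+\frac{y^2}{4c}.\tag{A.4}$$
For the second inequality, use $|r|\le r(y_0)\le1/c$ when $|y|\le y_0$, and $|r|=|y|-c$ otherwise. The first inequality gives $\psi'\ge1-\varepsilon-y^2/4$, so $\psi(1)\ge2/3$.

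*The bias.* Let $t$ be any root of the estimating equation. Put $Y=X-t$ and $D=|\mu_0-t|$, and write $E_0$ for expectation under $F_0$. Then $|E_0\psi(Y)|\le2\varepsilon c$.

Suppose that $\mu_0-t\ge3$. Chebyshev's inequality gives $P_0(Y\ge1)\ge3/4$, and $E_0(-Y)_+\le E_0(X-\mu_0)^2/12=1/12$. As $|\psi(y)|\le|y|$, we get $E_0\psi(Y)\ge1/2-1/12$, which is impossible for small $\varepsilon$. The opposite sign is treated in the same way, so $D<3$ and $E_0Y^2\le10$. Now (A.4) gives
$$cD\le c|E_0\psi(Y)|+cE_0|r(Y)|\le2\varepsilon c^2+\tfrac72\le4.$$

*The variance.* Put $b=\{E_0\psi^2(Y)\}^{1/2}$ and $A=1-b+b^2\ge3/4$. By the Cauchy–Schwarz inequality,
$$E_0Y\psi(Y)\le b+D|E_0\psi(Y)|\le b+8\varepsilon.$$
So (A.4) yields $E_0\psi'(Y)\ge A-9\varepsilon\ge(1-12\varepsilon)A$.

The estimating function thus has a nonzero derivative at $t$, and the root is unique. Since $\psi$ and $\psi'$ have bounded variation, $T_M$ is Fréchet differentiable in the supremum norm, and hence regular. With $\xi=\varepsilon c^2$,
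$$V(T_M,F)=\frac{E_F\psi^2(Y)}{\{E_F\psi'(Y)\}^2}\le\frac{b^2+\xi}{(1-\varepsilon)^2(1-12\varepsilon)^2A^2}.$$
Finally, $A^2-b^2\ge\frac34(1-b)^2$ and $1-A^2\le2|1-b|$. Therefore
$$b^2+\xi-(1+\xi)A^2\le2\xi|1-b|-\tfrac34(1-b)^2\le\tfrac43\xi^2.$$
Thus $(b^2+\xi)/A^2\le1+\xi+3\xi^2$, and $R(T_M)\le1+2\varepsilon\ell+O(\varepsilon)$. □

**PROOF OF THEOREM 2.** *The variance.* Let $x<y$, $u=F(x)$, $v=F(y)$ and $\theta=G(x)$. Suppose that $m(u)m(v)>0$. The inequality $1-\theta z\ge(1-z)^\theta$, valid for $0\le z<1$, gives
$$(1-\varepsilon)F_0(x)=u(1-\theta\varepsilon/u)\ge u\,m(u)^\theta.$$
Since $G(y)\ge\theta$, it also gives
$$(1-\varepsilon)\{1-F_0(y)\}\ge1-v-(1-\theta)\varepsilon\ge(1-v)\,m(v)^{1-\theta}.$$
Multiply these inequalities and use $m(u)^{1-\theta}m(v)^\theta\le1-2\varepsilon$. The result is
$$m(u)m(v)\,u(1-v)\le(1-2\varepsilon)(1-\varepsilon)^2F_0(x)\{1-F_0(y)\},$$
which is trivial when $m(u)m(v)=0$. Since $\sigma_0^2=2\iint_{x<y}F_0(x)\{1-F_0(y)\}\,dx\,dy$, formula (4.1) gives the last inequality in (4.3). The first is Lemma 2(b).

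*The bias.* Take $\mu_0=0$. For $u<1-\varepsilon$ we have $F^{-1}(u)\le F_0^{-1}(u/(1-\varepsilon))$, and the right side integrates to zero over $(0,1-\varepsilon)$. Hence
$$h(2\varepsilon)T_L(F)\le\int_0^{1-\varepsilon}\{m(u)-1\}F_0^{-1}\Big(\frac u{1-\varepsilon}\Big)du\le\sigma_0\Big\{\int_0^{1-\varepsilon}(1-m)^2\Big\}^{1/2}\le\sigma_0\sqrt{3\varepsilon}.$$
Reflection gives the corresponding lower bound.

*The ratio.* Put $w(s)=(1-2\varepsilon/s)/(1-2\varepsilon)$ on $[2\varepsilon,1]$. The ratio of the outer terms of (4.3) equals $(\int\sqrt w\,ds/\int w\,ds)^2$. The function $w$ is concave and increases from 0 to 1, so its inverse $s(w)$ has an increasing derivative. The function $\frac43w-\sqrt w$ has integral zero over $0\le w\le1$ and changes sign once, from negative to positive. Therefore
$$\int_0^1\big(\tfrac43w-\sqrt w\big)s'(w)\,dw\ge0,$$
and the ratio is at most $16/9$.

*Part (ii).* Since $h(2\varepsilon)=1-2\varepsilon\ell+O(\varepsilon)$, the last term of (4.3) is $1+4\varepsilon\ell+O(\varepsilon)$. Lemma 2(a) with $d=1$ supplies the matching lower bound. □

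**PROOF OF THEOREM 3.** The lower bound is (A.3). The bias argument in the preceding proof shows that $B(\tilde T_L)<\infty$.

Take $\mu_0=0$. For $y>0$ put $t(y)=(1-\varepsilon)\{1-F_0(y)\}$. The two tail probabilities of $F$ are
$$u_\pm=P_F(\pm X>y)=t+e_\pm,\qquad e_\pm\ge0,\quad e_++e_-\le\varepsilon.$$
We claim that $f(u_+)+f(u_-)\le2t$. If both terms are positive, bound each by $u_\pm-\varepsilon/2$. If only one is positive, bound it by $2(u_\pm-\varepsilon)\le2t$.

Since $f(u)/u$ is nondecreasing, $u\,\tilde m(u)\le f(u)$ on $(0,1)$. Let $\Psi(x)=\int_0^x\tilde m(F(y))dy$, so that $|\Psi(x)|\le|x|$. By Fubini's theorem,
$$E_F\Psi^2(X)\le2\int_0^\infty y\{u_+\tilde m(u_+)+u_-\tilde m(u_-)\}\,dy\le4\int_0^\infty y\,t(y)\,dy=(1-\varepsilon)\sigma_0^2.$$
Hence $R(\tilde T_L)\le(\int\tilde m)^{-2}$. The theorem follows because
$$\int\tilde m\ge2\int_{3\varepsilon/2}^{1/2}\Big(1-\frac\varepsilon{2u}\Big)du=1-\varepsilon\ell-O(\varepsilon).\qquad\square$$

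**PROOF OF THEOREM 4.** We show that the derivative of the map $F\mapsto w_\alpha F$ is a Markov kernel. Jensen's inequality then bounds the variance by an integral over $\alpha$, which the mixing density $\beta/\alpha^2$ makes telescope.

*Step 1: linearization.* Fix $\alpha$ and write $S=S_\alpha$, $w=w_\alpha$ and $z=w^{1/2}S^{-1/2}p$. Then
$$|z|^2=1-w,\qquad\int zz^\top dF=\alpha I.$$
On symmetric matrices define the linear map
$$\mathcal A(C)=\alpha^{-1}\int(z^\top Cz)\,zz^\top dF.$$
It preserves nonnegative definiteness. Also $\mathcal A(I)=I-\alpha^{-1}\int w\,zz^\top dF$ has all its eigenvalues below 1. So $\mathcal A$ is a strict contraction in the spectral norm. The inverse $\mathcal R=(\mathrm{id}-\mathcal A)^{-1}=\sum_{j\ge0}\mathcal A^j$ therefore exists and preserves nonnegative definiteness.

If $S$ is replaced by $S^{1/2}(I+C)S^{1/2}$, the first-order change in $w$ is $w\,z^\top Cz$. So the linearization of (5.1), for a change $\Delta$ in $F$ and a change $\dot\alpha$ in $\alpha$, is
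$$\alpha\{C-\mathcal A(C)\}=\int zz^\top d\Delta-\dot\alpha I.\tag{A.5}$$
By the implicit function theorem and uniqueness, $S_\alpha$ is smooth in $\alpha$, and
$$\alpha\,\partial_\alpha w=-w\,z^\top\mathcal R(I)z.\tag{A.6}$$

*Step 2: regularity.* Fix a compact set of positive definite matrices whose interior contains $\{S_\alpha:\beta\le\alpha\le\gamma\}$. On this set the integrand of (5.1), and its derivatives of every order in $S$, are bounded uniformly in $x$. Bounded classes that are Lipschitz in a parameter from a compact Euclidean set are Donsker classes. Hence replacing $F$ by $F_n$ changes the left side of (5.1), and its first derivative in $S$, by $O_P(n^{-1/2})$ uniformly on the set.

The maps $\mathcal R$ are bounded uniformly in $\alpha\in[\beta,\gamma]$. By the implicit function theorem, the sample solutions therefore exist with probability tending to 1. They satisfy the expansion given by (A.5), with $\Delta=F_n-F$ and a remainder that is $o_P(n^{-1/2})$ uniformly in $\alpha$.

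The coordinates of $\int xw_\alpha dF$ are entries of $\alpha S_\alpha$, and $H$ is constant. So $T_A$ is asymptotically linear with a bounded influence function. The same expansion holds for samples from $F^{\lambda_n}$, by contiguity. It also holds with $F^{\lambda_n}$ in place of $F_n$, since $F^{\lambda_n}$ is within $O(n^{-1/2})$ of $F$ in total variation. Subtracting the two expansions verifies Assumption 1.

*Step 3: the kernel.* For $\Delta$ equal to the unit mass $\delta_x$ and $\dot\alpha=0$, the solution of (A.5) is $C_x=\alpha^{-1}\mathcal R(z(x)z(x)^\top)$. This matrix is nonnegative definite. The corresponding derivative of the measure $wF$ is thus the nonnegative measure
$$K_\alpha(x,dx')=w(x)\,\delta_x(dx')+w(x')\,z(x')^\top C_xz(x')\,F(dx').$$
Taking traces in (A.5) gives $\int w\,z^\top C_xz\,dF=|z(x)|^2=1-w(x)$. Hence $K_\alpha(x,\cdot)$ has total mass 1. Moreover $\int C_x\,dF(x)=\mathcal R(I)$, so (A.6) yields
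$$\int K_\alpha(x,\cdot)\,dF(x)=(w_\alpha-\alpha\,\partial_\alpha w_\alpha)F=-\alpha^2\,\partial_\alpha(w_\alpha/\alpha)\,F.$$
Put $K=\int_\beta^\gamma K_\alpha\,\beta\alpha^{-2}d\alpha$. Each $K(x,\cdot)$ has mass $1-\beta/\gamma\le1$, and
$$\int K(x,\cdot)\,dF(x)=\Big(w_\beta-\frac\beta\gamma w_\gamma\Big)F\le w_\beta F.$$

Fix $a\ne0$, and put $y(x)=a^\top(x-\mu_0)$ and $\sigma_0^2=a^\top\Sigma_0a$. The influence function of $a^\top T_A$ is the centered version of $H^{-1}\int y(x')K(x,dx')$. By Jensen's inequality,
$$a^\top V(T_A,F)a\le H^{-2}\iint y^2(x')\,K(x,dx')\,dF(x)\le H^{-2}\int y^2w_\beta\,dF.\tag{A.7}$$

*Step 4: the general bounds.* Let $P=b^\top p$ be a nonzero polynomial of degree at most $k$, and put $s=b^\top S_\alpha b$. The Cauchy–Schwarz inequality gives $P^2\le s\,p^\top S_\alpha^{-1}p$. Together with (5.1), this yields
$$w_\alpha\le\frac s{s+P^2},\qquad\alpha s=\int P^2w_\alpha\,dF.\tag{A.8}$$
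Take $P=y$. Then $y^2w_\alpha\le\min(y^2,s)$, so $\alpha s\le\sigma_0^2+\varepsilon s$. Thus $s\le\sigma_0^2/(\alpha-\varepsilon)$. With $\alpha=\beta$, (A.7) and (A.8) now give the first variance bound.

For the bias, use $\int y\,dF_0=0$, $\int(1-w_\alpha)^2dF\le N\alpha$ and $|y|w_\alpha\le\sqrt s/2$. These give
$$\Big|\int yw_\alpha\,dF\Big|\le(1-\varepsilon)\Big|\int y(1-w_\alpha)\,dF_0\Big|+\frac{\varepsilon\sqrt s}2\le\sigma_0\Big(\sqrt{N\alpha}+\frac\varepsilon{2\sqrt{\alpha-\varepsilon}}\Big).$$
Integration against $\beta\alpha^{-2}d\alpha$ gives the bound on $B(T_A)$.

*Step 5: the case $k\ge\ell$, $\beta\ge5\varepsilon$.* Apply (A.8) with $\alpha=\beta$ and $P=y^k$. Write $s=r^{2k}$ and $\chi=y^{2k}/(r^{2k}+y^{2k})$. Then
$$1-w_\beta\ge\chi,\qquad\int\chi\,dF\ge\beta,\qquad y^2w_\beta\le\frac{y^2}{1+(y/r)^{2k}}\le r^2.$$
On the set $\{y^2\le r^2/e\}$ we have $\chi\le e^{-k}\le\varepsilon$. The contamination contributes at most $\varepsilon$ to $\int\chi\,dF$. Therefore
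$$(1-\varepsilon)\int_{\{y^2>r^2/e\}}\chi\,dF_0\ge\beta-2\varepsilon\ge3\varepsilon.$$
It follows that
$$(1-\varepsilon)\int y^2(1-w_\beta)\,dF_0\ge\frac{3\varepsilon r^2}e\ge\varepsilon\int y^2w_\beta\,dG.$$
So the second moment removed from the uncontaminated part is at least the second moment retained from the contamination. Hence $\int y^2w_\beta\,dF\le(1-\varepsilon)\sigma_0^2$, and (A.7) completes the proof. □

**PROOF OF THEOREM 5.** Lemma 2 gives the lower bounds on $v_d(\varepsilon)$ and its infinite value for $\delta\ge1$. Since $\varepsilon\le\delta/2$ and $g(\delta)\le1-\delta$,
$$(1-\varepsilon)^2/g(\delta)^2\ge(1+\delta/2)^2\ge1+\delta.$$

For the upper bound in (i), apply Theorem 4 with $k=1$ and $\beta=\varepsilon/\sqrt\delta$, so that $N\beta=\sqrt\delta$. Then let $\gamma\uparrow1/N$ in (5.4).

For (ii), take $k=\lceil\ell\rceil$ and $\beta=5\varepsilon$. Then $N=O(\ell^d)$, so $N\beta<1$ for small $\varepsilon$. Letting $\gamma\uparrow1/N$ gives
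$$v_d(\varepsilon)\le h(5N\varepsilon)^{-2}=1+O(\varepsilon\ell^{d+1}).\qquad\square$$

## References

Bickel, P. J. and Lehmann, E. L. (1975). Descriptive statistics for nonparametric models II. Location, *Ann. Statist.*, **3**, 1045–1069.

Boos, D. D. (1979). A differential for L-statistics, *Ann. Statist.*, **7**, 955–959.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study, *Ann. Inst. H. Poincaré Probab. Statist.*, **48**, 1148–1185.

Chen, Z. and Cherapanamjeri, Y. (2023). Statistical barriers to affine-equivariant estimation, arXiv:2310.10758.

Collins, J. R. (1986). Maximum asymptotic variances of trimmed means under asymmetric contamination, *Ann. Statist.*, **14**, 348–354.

Collins, J. R. (2000). Robustness comparisons of some classes of location parameter estimators, *Ann. Inst. Statist. Math.*, **52**, 351–366.

Dudley, R. M., Sidenko, S. and Wang, Z. (2009). Differentiability of t-functionals of location and scatter, *Ann. Statist.*, **37**, 939–960. Long version: arXiv:0801.3052.

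Fraiman, R., Yohai, V. J. and Zamar, R. H. (2001). Optimal robust M-estimates of location, *Ann. Statist.*, **29**, 194–223.

Huber, P. J. (1964). Robust estimation of a location parameter, *Ann. Math. Statist.*, **35**, 73–101.

Jaeckel, L. A. (1971). Robust estimates of location: Symmetry and asymmetric contamination, *Ann. Math. Statist.*, **42**, 1020–1034.

Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter, *Ann. Statist.*, **19**, 2102–2119.

Lasserre, J. B. and Pauwels, E. (2019). The empirical Christoffel function with applications in data analysis, *Adv. Comput. Math.*, **45**, 1439–1468.

Lee, J. C. H. and Valiant, P. (2022). Optimal sub-Gaussian mean estimation in $\mathbb R$, *Proc. 62nd IEEE Symposium on Foundations of Computer Science*, 672–683.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: The optimality of trimmed mean, *Ann. Statist.*, **49**, 393–410.

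Oliveira, R. I., Orenstein, P. and Rico, Z. F. (2025). Finite-sample properties of the trimmed mean, arXiv:2501.03694.
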